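# Gradient Estimation with a Sharp Remainder in Stochastic Computation Graphs of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient theorem of Schulman, Heess, Weber and Abbeel says that the expected cost of a finite stochastic computation graph agrees to first order with a surrogate loss. We prove a version of this theorem with a remainder. It compares two arbitrary parameter values, holds at every order, needs no differentiability, and has constants that do not depend on the graph. At first order, the error is at most the range of the cost times the expected Kullback–Leibler divergence of a run, or five times its Hellinger counterpart. For $n$ sequential decisions, this improves the best trust region bounds known to us by a factor $\sqrt n$ and removes their maximum over states. No surrogate that is additive over nodes does better. The remainder also extends the gradient theorem to graphs of unbounded size. The estimator of order $k$ is unbiased when the size of a run has a finite moment of order $k/2$ at the current parameter alone, and this exponent is optimal.

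## 1 Introduction

Many learning algorithms never differentiate their true objective. They sample a run of a randomized computation, build a surrogate loss from it, and backpropagate through the surrogate. Schulman et al. [20] justified this for every finite acyclic graph of stochastic and deterministic operations: at the parameter used for sampling, the gradient of the surrogate is unbiased.

That theorem is infinitesimal, and it concerns a fixed number of nodes. It does not say how far the parameter can move before the surrogate becomes misleading, and it does not cover unbounded loops or recursion. Both questions call for a bound on the remainder that does not deteriorate as the graph grows.

Such bounds have been studied mostly in reinforcement learning. Consider $n$ sequential decisions and a final reward in $[0,1]$. Let $\kappa$ be the largest KL divergence between the old and new policies at any state, and let $K\le n\kappa$ be the expected total divergence along a run.

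| Source | Error of the surrogate |
|---|---|
| Kakade and Langford [15]; TRPO [21] | $O(n^2\kappa)$ |
| Y. Li et al. [18] | $O(\min\{n^{3/2}\kappa,\ n\sqrt{\kappa K}\})$ |
| Theorem 3 below | $K$, optimal up to a constant |

This paper makes the following contributions.

- We bound the error of the surrogate at every order, for finite and infinite graphs, using only runs sampled at the current parameter (Theorem 1). At first order we give explicit constants (Theorem 3).
- We deduce the gradient formula of [20] and its higher-order versions for graphs of unbounded size (Theorems 2 and 4). For regular nodes we give a necessary and sufficient condition.
- We show that the remainder bounds and the moment exponents are optimal (Proposition 1).
- We show that the range of the cost can be replaced by a measure of the advantages, which may be much smaller (Theorem 5).

In practical terms, the usual surrogate plus a penalty on the *average* divergence is an upper bound on the true objective. The coefficient of the penalty is the range of the cost, whatever the size of the graph.

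## 2 Preliminaries

### 2.1 Surrogates for a Single Random Variable

Let $x\sim p(\cdot;\theta)$ and $\rho=p(x;\theta')/p(x;\theta)$. If the law at $\theta'$ is absolutely continuous with respect to the law at $\theta$, then

$$\mathbb E_{\theta'}[c(x)]=\mathbb E_\theta\big[c(x)+(\rho-1)c(x)\big].$$

Differentiation at $\theta'=\theta$ gives the score function estimator. A direct dependence of $c$ on the parameter adds the pathwise derivative.

With several variables, $\rho$ becomes a product of ratios. The surrogate keeps the part of this product that is linear in the differences $\rho-1$. Our task is to bound the rest.

### 2.2 Stochastic Computation Graphs

We take the definition of [20] and allow infinitely many nodes.

**Definition 1.** A *stochastic computation graph* has a finite-dimensional input $\theta$, deterministic nodes, and a finite or infinite sequence of stochastic nodes $w=1,2,\dots$, listed in topological order. A deterministic node is a measurable function of its parents. A stochastic node is drawn from a probability kernel given its parents. A finite set $\mathcal C$ of real deterministic nodes are the *costs*, and the objective is

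$$J(\theta)=\mathbb E_\theta\Big[\sum_{c\in\mathcal C}c\Big].$$

A *run* is a joint value of the stochastic nodes. We write $w\prec c$ if there is a directed path from $w$ to $c$. A cost may have infinitely many ancestors.

A program with loops or recursion fits this definition: node $w$ is its $w$-th random draw, and all nodes after it halts are constant. We give the cost some value on runs that never halt. Call a draw *active* if its conditional law depends on the parameter, and let $T$ be the number of active draws in a run.

### 2.3 Simple Examples

A *coin* will mean a variable in $\{-1,1\}$ with mean $\theta$. We sample at $\theta=0$.

**Many coins.** Move $n$ independent coins to mean $\delta$, so that $\rho_w-1=\delta x_w$. The surrogate omits $\binom n2$ quadratic terms, and bounding them separately gives an error of order $n^2\delta^2$. For bounded costs and $n\delta^2\le1$, the worst-case error is in fact of order $n\delta^2$.

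**A loop with a biased estimator.** Let $X_n$ be the sum of the first $n$ coins. Stop at the first time $T$ at which $X_T=-1$ or $X_T\ge a+T^{3/4}$, and pay cost $1$. This program halts almost surely for every $\theta$, and $J\equiv1$. The score function estimator at $0$ is $X_T$. By Hoeffding's inequality and dominated convergence,

$$0\le \mathbb E[X_T+1]\le\sum_n(n+1)\,\mathbb P(X_n\ge a+n^{3/4})\longrightarrow0\qquad(a\to\infty).$$

For large $a$ the estimator has mean close to $-1$, while the gradient is $0$. Since $T$ is at most the hitting time of $-1$, we have $\mathbb P(T>t)=O(t^{-1/2})$. Termination alone is therefore not enough.

## 3 Main Results on Stochastic Computation Graphs

### 3.1 Gradient Estimators

Fix the sampling parameter $\theta$ and a second parameter $\theta'$. We evaluate a node at $\theta'$ by keeping the sampled run and recomputing the deterministic nodes.

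> **Notation Glossary**
>
> - $\mathbb E,\ \mathbb E'$: expectations over runs at $\theta$ and at $\theta'$.
> - $\mathcal F_w$: the $\sigma$-field of the first $w$ stochastic nodes.
> - $\rho_w$: the ratio of the conditional densities of $w$ at $\theta'$ and at $\theta$.
> - $d_w=\rho_w-1$, and $V_c=\big(\sum_{w\prec c}d_w^2\big)^{1/2}$.
> - $s_w=\nabla\rho_w|_{\theta'=\theta}$: the score of $w$, when it exists.
> - $Q_w=\sum_{c\succ w}c$: the cost downstream of $w$.

An inactive draw has $\rho_w=1$, so its law need not be known.

**Condition 1 (Support and range).** Every conditional law at $\theta'$ is absolutely continuous with respect to the corresponding law at $\theta$. Each cost $c(\theta')$ takes values in an interval of length $R_c$.

The *surrogate of order $k$* is

$$L_k(\theta')=\sum_{c\in\mathcal C}c(\theta')\Big(1+\sum_{j=1}^k\ \sum_{\substack{w_1<\dots<w_j\\ w_1,\dots,w_j\prec c}}d_{w_1}\cdots d_{w_j}\Big).$$

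Infinite sums mean limits over the first $n$ nodes. In particular,

$$L_1(\theta')=\sum_c c(\theta')+\sum_w(\rho_w-1)\,Q_w(\theta').$$

The gradient of $L_1$ at $\theta$ is the estimator of [20]. When the costs have no direct dependence on the parameter, $L_1$ is the ratio form of their surrogate, up to a term independent of $\theta'$.

**Theorem 1.** *Let $k\ge1$. Assume Condition 1 and $\mathbb EV_c^k<\infty$ for each cost. Then the sums defining $L_k$ converge almost surely and in $L^1$, and*

$$\big|J(\theta')-\mathbb EL_k(\theta')\big|\ \le\ C_k\sum_{c\in\mathcal C}R_c\ \mathbb E\min\{V_c^{k},\,V_c^{k+1}\},\tag{1}$$

*where $C_k$ depends only on $k$.*

**Proof:** See Appendix A.

The changes at different nodes enter (1) through their Euclidean norm. Runs with a large total change are charged only the power $k$. This second feature is what gives optimal conditions for differentiation.

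**Condition 2 (Differentiability of order $k$).** On a ball around $\theta$, Condition 1 holds and the costs are uniformly bounded. On almost every run sampled at $\theta$, all ratios and costs are $C^k$ on this ball, with

$$\|\nabla^j\rho_w\|\le b_w,\qquad\|\nabla^jc\|\le\Lambda^j\qquad(1\le j\le k).$$

The random bounds satisfy $\mathbb E[B^k+\Lambda^k]<\infty$, where $B=(\sum_wb_w^2)^{1/2}$.

For a finite graph and $k=1$, this asks only that each derivative have an integrable bound. If $b_w$ is bounded by a constant at active draws, then $\mathbb EB^k<\infty$ follows from

$$\mathbb E\,T^{k/2}<\infty.$$

The same is true if the $b_w$ are adapted and have uniformly bounded conditional moments of order $\max\{k,2\}$, by the concave and Rosenthal-type inequalities of [4]. This covers Gaussian draws with a fixed covariance and a mean whose parameter derivatives are bounded. Nothing is assumed about running time, or even termination, at any other parameter.

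**Theorem 2.**

*(a) Under Condition 2 with $k=1$, the objective is differentiable at $\theta$, and*

$$\nabla J(\theta)=\mathbb E\Big[\sum_ws_wQ_w+\sum_{c\in\mathcal C}\nabla c\Big].\tag{2}$$

*The series converges almost surely and in $L^1$.*

*(b) Put $I_w=\mathbb E[|s_w|^2\mid\mathcal F_{w-1}]$. Suppose that, on a ball around $\theta$, the conditional laws are equivalent and the ratios are $C^2$, with*

$$|\nabla\log\rho_w|\le M,\qquad\|\nabla^2\log\rho_w\|\le MI_w$$

*for a constant $M$. Then the following are equivalent:*

1. *For every bounded measurable function $c$ of the run, $\theta'\mapsto\mathbb E'c$ is differentiable at $\theta$.*
2. *The martingale $\sum_{w\le n}s_w$ is uniformly integrable.*

*When they hold, the gradient is $\mathbb E[c\sum_ws_w]$.*

*(c) Let $c\ge0$ be a possibly unbounded function of the run. Suppose the conditional laws satisfy Condition 2 with $k=1$, and $\mathbb E[c^p+B^q]<\infty$ for conjugate exponents $1<p,q<\infty$. If $\theta'\mapsto\mathbb E'c$ is differentiable at $\theta$, its gradient is $\mathbb E[c\sum_ws_w]$.*

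**Proof:** See Appendix A.

Equation (2) is the formula of [20, Theorem 1], now for graphs of any size. Part (b) applies, for example, to programs whose active draws come from finitely many smooth families on finite sets, with positive probabilities and nonzero Fisher information.

### 3.2 Surrogate Loss Functions

At first order, the remainder can be expressed through familiar divergences. Put

$$\mathrm{KL}_w=\mathbb E[-\log\rho_w\mid\mathcal F_{w-1}],\qquad H_w=\mathbb E[(\sqrt{\rho_w}-1)^2\mid\mathcal F_{w-1}].$$

The squared Hellinger distance $H_w$ is at most $2$, and at most the KL divergence in either direction.

**Theorem 3.** *Under Condition 1, whenever the right side is finite,*

$$\big|J(\theta')-\mathbb EL_1(\theta')\big|\le\sum_{c\in\mathcal C}R_c\min\Big\{\mathbb E\sum_{w\prec c}\mathrm{KL}_w,\ \ 5\,\mathbb E\sum_{w\prec c}H_w\Big\}.\tag{3}$$

*If constants $\beta_c$ satisfy $\mathbb E[(\sum_{w>i,\,w\prec c}d_w^2)^{1/2}\mid\mathcal F_i]\le\beta_c$ for all $i\ge0$, then also*

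$$\big|J(\theta')-\mathbb EL_1(\theta')\big|\le C\sum_{c\in\mathcal C}R_c\,\beta_c\,\mathbb EV_c\tag{4}$$

*with an absolute constant $C$.*

**Proof:** See Appendix A.

Adding the right side of (3) to $\mathbb EL_1$ gives an upper bound on $J$ that is exact at $\theta$. Any step that lowers this bound therefore lowers $J$. The costs may have either sign and may depend directly on the parameter.

The KL half of (3) is a short consequence of $z\ge1+\log z$, the inequality behind the logarithmic surrogates of [8] and [20, Appendix B]. The Hellinger half needs a further argument, and remains finite when $\theta'$ sets some probabilities to zero.

Bound (4) is useful when large ratios occur rarely. If $n$ nodes each move by at most $\alpha$ in total variation, it gives $O(n^2\alpha^2)$ for a cost of unit range. This recovers the order of the total variation bounds in [15, 21].

### 3.3 Higher-Order Derivatives

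On a finite graph, the DiCE estimator [9] differentiates each cost multiplied by all its upstream ratios. For a general graph, define

$$\hat g_j=\lim_{n\to\infty}\nabla^j\Big(\sum_cc(\theta')\prod_{w\le n,\ w\prec c}\rho_w\Big)\Big|_{\theta'=\theta}.$$

On a run that halts, the sequence is eventually constant.

**Theorem 4.** *Under Condition 2, the limits $\hat g_1,\dots,\hat g_k$ exist in $L^1$, and*

$$J(\theta+h)=J(\theta)+\sum_{j=1}^k\frac1{j!}\,\mathbb E[\hat g_j](h,\dots,h)+o(|h|^k).$$

**Proof:** See Appendix A.

Thus $\mathbb E\hat g_j$ is the $j$-th Peano derivative of $J$, and equals the ordinary derivative whenever that exists. For draws and costs with bounded derivatives, a finite expected running time at $\theta$ is enough for both the gradient and the Hessian.

### 3.4 Optimality

**Proposition 1.** *For each $k\ge1$ there are constants $a_k,v_k>0$ with the following properties. In (a) and (b), the graph consists of $n$ independent coins with separate means, $n$ is a multiple of $k+1$, and $v=\delta\sqrt n$ with $0<\delta\le1$.*

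*(a) If $v\le1$, there is a cost with $|c|\le1$ such that*

$$\max_{\theta'\in\{0,\delta\}^n}|J(\theta')-F(\theta')|\ge a_kv^{k+1}$$

*for every function $F$ that is a sum of terms each involving at most $k$ coordinates.*

*(b) If $v\ge v_k$, there is a cost with $|c|\le1$ such that $|J(\theta')-\mathbb EL_k(\theta')|\ge a_kv^k$ at $\theta'=(\delta,\dots,\delta)$.*

*(c) There is a program whose active draws are coins, whose cost is bounded, and which satisfies $\mathbb P(T>t)=O(t^{-k/2})$ at every parameter, such that $J$ has no Taylor expansion of order $k$ at $0$.*

**Proof:** See Appendix B.

In (a) and (b) we have $V_c\le v$, so both powers in (1) are attained. For $k=1$, the total KL divergence in (a) is at most $v^2$. Hence (3) is optimal up to a constant among all surrogates additive over nodes, even those built with full knowledge of the cost. Part (c) shows that the exponent $k/2$ cannot be lowered.

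## 4 Baselines and Advantages

Subtracting a baseline does not change the expected surrogate. This suggests that its error should depend only on the fluctuations of the cost caused by parameterized nodes.

Consider a finite graph with total cost $U=\sum_cc(\theta')$. At a node whose kernel depends on the parameter, define the *advantage*

$$A_w=\mathbb E[U\mid\mathcal F_w]-\mathbb E[U\mid\mathcal F_{w-1}].$$

Set $A_w=0$ at the other nodes.

**Theorem 5.** *Assume Condition 1, and suppose $\mathbb E[\sum_{w\ge i}A_w^2\mid\mathcal F_i]\le\sigma^2$ for all $i$. Then*

$$\big|J(\theta')-\mathbb EL_1(\theta')\big|\le12\,\sigma\Big(\mathbb E\sum_wH_w+\mathbb E'\sum_wH_w\Big).\tag{5}$$

**Proof:** See Appendix A.

If there are $n$ parameterized nodes and $|A_w|\le\epsilon$, one can take $\sigma=\epsilon\sqrt n$, however large the range of $U$ is. In exchange, (5) averages the divergence under both parameters.

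## 5 Algorithms

Adding edges from all earlier stochastic nodes to each cost leaves $J$ unchanged. The surrogate of the resulting graph can be built during sampling, with $O(k)$ extra operations per node.

> **Algorithm 1: Surrogate of order $k$**
>
> 1. Set $e_0=1$, $e_1=\dots=e_k=0$ and $L=0$.
> 2. Run the program at $\theta$, treating sampled values as constants.
>    - At an active draw $w$, for $j=k,\dots,1$, set $e_j\leftarrow e_j+(\rho_w(\theta')-1)\,e_{j-1}$.
>    - At a cost $c$, set $L\leftarrow L+c(\theta')\,(e_0+\dots+e_k)$.
> 3. Return $L$ as a function of $\theta'$.

Automatic differentiation of the output at $\theta$ gives $\hat g_1,\dots,\hat g_k$. For a majorization step, take $k=1$ and add $R_c\sum_{w\prec c}(\rho_w-1-\log\rho_w)$ or $5R_c\sum_{w\prec c}(\sqrt{\rho_w}-1)^2$ for each cost. By Theorem 3, the expectation of the result is at least $J(\theta')$.

## 6 Related Work

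The framework of [20] has been extended to higher derivatives [9, 23], critics [24], and compositional programming languages [16, 2]. These works construct estimators at one parameter value. Our estimators are those of [20] and [9]. The contribution here is the remainder, and the conditions under which the estimators remain valid.

Surrogate error bounds for Markov decision processes go back to [15, 21]. Achiam et al. [1] average one of the two factors in the error and keep a maximum over states in the other. H. Li, Clavette and He [17] obtain a bound in the average KL divergence, with a fourth power of the effective horizon. Y. Li et al. [18] prove the bounds quoted in the introduction. Tang, Valko and Munos [22] study the higher-order surrogates for policies. When $|d_w|\le\delta$, their remainder has the form $(n\delta)^{k+1}$, with $n$ the effective horizon, whereas (1) gives $(\sqrt n\,\delta)^{k+1}$. Related cancellations appear in the smoothness bound of Yuan, Gower and Lazaric [25], and in the Hellinger bounds on differences of returns of Foster, Block and Misra [10].

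For random horizons, Glynn and L'Ecuyer [13] justify the score function estimator under an exponential moment assumption. Rhee and Glynn [19] use Lyapunov inequalities that hold throughout a neighborhood of the parameter. Gall, Hasuo and Seiller [11] develop the estimator for parametric Markov chains. The exponent $k/2$ has precedents: Wald's identity holds under a square-root moment [6], and Holtz, Nazarov and Peres [14] relate uniform running-time tails $t^{-\alpha/2}$ of Bernoulli factories to Hölder smoothness of noninteger order $\alpha$. Theorems 2 and 4 treat general adaptive nodes and integer orders, with a moment assumption at a single parameter.

Our tools are classical. Lemma 1 is the mass-balance argument of Scheffé's lemma. Carlen and Krée [7] bound iterated martingale integrals by powers of the quadratic variation. The link between uniform integrability and the tail of the quadratic variation, used in Theorem 2(b), is due to Azéma, Gundy and Yor [3]. Theorem 5 uses Fefferman's inequality, with the proof found in Garsia [12].

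## 7 Conclusion

The error of the surrogate loss is controlled by the Euclidean norm of the changes along a sampled run, with no further dependence on the graph. This gives trust region bounds of optimal order, and unbiased derivatives for unbounded programs under optimal moment exponents. The main bounds assume bounded costs and supports that do not grow. We have not tried to find the best numerical constants.

## Appendix A: Proofs

The ancestors of a cost form a stochastic computation graph. For Theorems 1, 2(a), 3 and 4, it is therefore enough to treat one cost $c$, of range $R$, that has every stochastic node as an ancestor.

Write

$$Z_n=\prod_{i\le n}\rho_i,\qquad S_n=\sum_{i\le n}d_i,\qquad S^*=\sup_n|S_n|,\qquad V=\Big(\sum_id_i^2\Big)^{1/2}.$$

By absolute continuity, $(d_i)$ is a martingale difference sequence, and $Z_n$ is the density of $\mathbb P'$ with respect to $\mathbb P$ on $\mathcal F_n$. Let $Z$ be the almost sure limit of the nonnegative martingale $Z_n$. We will also use

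$$Z_n-1-S_n=\sum_{i\le n}X_i,\qquad X_i=(Z_{i-1}-1)d_i.\tag{6}$$

We use the following form of the Burkholder–Davis–Gundy inequality [5].

**BDG.** *Let $\Psi$ be convex and increasing on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi(2x)\le a\Psi(x)$. Every real martingale difference sequence satisfies $\mathbb E\Psi(S^*)\le C(a)\,\mathbb E\Psi(V)$.*

The first lemma lets us ignore runs on which the likelihood ratio exceeds its approximation.

**Lemma 1.** *If $G$ is integrable and $\mathbb EG=1$, then $|\mathbb E'c-\mathbb E[cG]|\le R\,\mathbb E(G-Z)_+$.*

*Proof.* For $A\in\mathcal F_m$ and $n\ge m$, we have $\mathbb P'(A)=\mathbb E[Z_n;A]$. Fatou's lemma gives $\mathbb P'(A)\ge\mathbb E[Z;A]$, and the monotone class theorem extends this to all events.

Since $\mathbb EG=1$, we may shift $c$ so that $0\le c\le R$. Then

$$\mathbb E'c-\mathbb E[cG]\ge\mathbb E[c(Z-G)]\ge-R\,\mathbb E(G-Z)_+.$$

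The same argument for $R-c$ gives the other inequality. ∎

Put $\Phi_k(x)=\min\{x^k,x^{k+1}\}$.

**Lemma 2.** *Let $e_j$ be the $j$-th elementary symmetric polynomial of real numbers $d_1,\dots,d_n$, and let $W=|\sum d_i|+(\sum d_i^2)^{1/2}$. Then $|e_j|\le3W^j$. If all $d_i\ge-1$, then also*

$$\Big(\sum_{j=0}^ke_j-\prod_i(1+d_i)\Big)_+\le3\cdot2^{k+2}\,\Phi_k(W).$$

*Proof.* We may assume $W>0$. For complex $z$,

$$|1+z|^2=1+2\operatorname{Re}z+|z|^2\le\exp(2\operatorname{Re}z+|z|^2).$$

On the circle $|t|=1/W$ this gives

$$\Big|\prod_i(1+td_i)\Big|\le\exp\Big(\frac{|\sum d_i|}{W}+\frac{\sum d_i^2}{2W^2}\Big)\le\exp(1)<3.$$

Cauchy's estimate proves the first claim.

If $W\le1/2$, the difference in the second claim is at most $\sum_{j>k}|e_j|\le6W^{k+1}$. If $W>1/2$, drop the nonnegative product and use

$$\sum_{j\le k}|e_j|\le3\cdot2^{k+1}W^k\le3\cdot2^{k+2}\Phi_k(W).\qquad∎$$

### Theorem 1

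BDG with $\Psi(x)=x^k$ gives $S^*\in L^k$, so $S_n$ converges almost surely. The power sums $\sum_id_i^m$ with $m\ge2$ converge absolutely. By Newton's identities, each $e_j(d_1,\dots,d_n)$ converges almost surely, to a limit that we call $e_j(d)$.

For $1\le j\le k$, this sequence has mean zero, because the last factor of each monomial has conditional mean zero. By Lemma 2 it is dominated by $3(S^*+V)^j$. It therefore converges in $L^{k/j}$, and $G=\sum_{j=0}^ke_j(d)$ has mean $1$.

Passing to the limit in Lemma 2 gives

$$(G-Z)_+\le3\cdot2^{k+2}\Phi_k(S^*+V)\le3\cdot2^{2k+3}\big(\Phi_k(S^*)+\Phi_k(V)\big).$$

The function $\Psi(x)=\int_0^x\min\{t^{k-1},t^k\}\,dt$ is convex and satisfies

$$\Psi(2x)\le2^{k+1}\Psi(x),\qquad\frac{\Phi_k}{k+1}\le\Psi\le\Phi_k.$$

BDG therefore bounds $\mathbb E\Phi_k(S^*)$ by a multiple of $\mathbb E\Phi_k(V)$ depending only on $k$. Lemma 1, applied to $c(\theta')$, proves (1). ∎

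### Theorems 2(a) and 4

Write $d(h)$ for the sequence $(d_i)$ at $\theta'=\theta+h$. Since $V\le|h|B$, Theorem 1 and dominated convergence give

$$|J(\theta+h)-\mathbb EL_k(\theta+h)|\le C_kR\,|h|^k\,\mathbb E\big[B^k\min\{1,|h|B\}\big]=o(|h|^k).\tag{7}$$

It remains to expand $L_k(\theta+h)=\sum_{j=0}^kc(\theta+h)\,e_j(d(h))$ in $L^1$.

*The ratios.* Let $\mathcal M$ be the Banach space of martingale difference sequences with norm $\|(\sum_id_i^2)^{1/2}\|_{L^k}$. The derivatives of $d_i(h)$ are dominated by $b_i$, so dominated convergence shows that $h\mapsto d(h)$ is a $C^k$ map into $\mathcal M$.

For $1\le j\le k$, the convergence argument in Theorem 1 applies to every $d\in\mathcal M$. It shows that the homogeneous polynomials $e_j(d_1,\dots,d_n)$ converge to $e_j(d)$ in $L^{k/j}$, with norms at most a constant times $\|d\|_{\mathcal M}^j$. By polarization, the associated symmetric multilinear forms converge pointwise to a bounded multilinear form.

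Hence $h\mapsto e_j(d(h))$ is $C^k$ into $L^{k/j}$. Its derivatives at $0$ are the limits of those of its truncations. Let $P_j(h)$ be its Taylor polynomial of order $k$, and put $P_0=1$. Because $d(0)=0$, every monomial of $P_j$ has degree at least $j$.

*The cost.* Since $c$ is bounded, replacing $e_j(d(h))$ by $P_j(h)$ changes $L_k$ by $o(|h|^k)$ in $L^1$.

Take a monomial $ah^\alpha$ of $P_j$, of degree $m\ge j$, and expand the factor $c(\theta+h)$ multiplying it to order $k-m$. The remainder of this expansion is $o(|h|^{k-m})$ on almost every run. It is also at most a constant times $(1+\Lambda)^{k-m}|h|^{k-m}$. The variable $|a|(1+\Lambda)^{k-m}$ is integrable by Hölder's inequality, since $j+(k-m)\le k$.

By dominated convergence, $L_k(\theta+h)$ equals a polynomial of degree at most $k$ with integrable coefficients, up to $o(|h|^k)$ in $L^1$. By Hölder's inequality again, these coefficients are the $L^1$ limits of those for the first $n$ nodes.

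*Identification.* For fixed $n$, on almost every run,

$$\prod_{i\le n}\rho_i-\sum_{j=0}^ke_j(d_1,\dots,d_n)=O(|h|^{k+1}).$$

The truncated coefficients are therefore the Taylor coefficients of $c\prod_{i\le n}\rho_i$. Together with (7), this proves Theorem 4.

For $k=1$, summing over costs gives (2). The series converges almost surely because, for each cost, the partial sums of the upstream scores form a martingale bounded in $L^1$. ∎

### Theorem 2(b)

Put $N_n=\sum_{i\le n}s_i$, $N^*=\sup_n|N_n|$ and $I=\sum_iI_i$.

*Necessity.* Assume statement 1 and fix a coordinate vector $u$. The signed measures $m(\mathbb P_{\theta+u/m}-\mathbb P_\theta)$ converge on every event. Nikodym's convergence theorem states that a finite setwise limit of finite signed measures is a signed measure. Call this limit $\nu$.

If $\mathbb P_\theta(A)=0$, then $\theta'\mapsto\mathbb P_{\theta'}(A)$ has a minimum at $\theta$, so $\nu(A)=0$. Thus $\nu$ has an integrable density $f$. On $\mathcal F_n$, dominated differentiation shows that $\nu$ has density $u\cdot N_n$. Hence $u\cdot N_n=\mathbb E[f\mid\mathcal F_n]$, which is uniformly integrable.

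*Sufficiency.* Assume statement 2. The limit $N$ is integrable and has mean zero. Doob's inequality gives

$$\mathbb P(N^*>\lambda)\le\lambda^{-1}\mathbb E[|N|;N^*>\lambda]=o(1/\lambda).$$

Let $\tau$ be the first time that $|N_n|>\lambda$, or infinity if there is none. Orthogonality of the increments gives

$$\mathbb E\sum_{i\le\tau}I_i\le\mathbb E\min\{N^*,\lambda+M\}^2=\int_0^{\lambda+M}2x\,\mathbb P(N^*>x)\,dx=o(\lambda).$$

Taking $\lambda=\sqrt t$, we obtain

$$\mathbb P(I>t)\le\mathbb P(N^*>\sqrt t)+t^{-1}\,\mathbb E\sum_{i\le\tau}I_i=o(t^{-1/2}).\tag{8}$$

At $\theta'=\theta+h$, Taylor's theorem gives $\log Z_n\ge h\cdot N_n-M|h|^2I$. Thus $Z\ge\max\{0,\ 1+h\cdot N-M|h|^2I\}$, and

$$(1+h\cdot N-Z)_+\le\min\{1,M|h|^2I\}+|h|\,|N|\,\mathbf 1\{M|h|^2I>1\}.$$

The first term has expectation $\int_0^1\mathbb P(M|h|^2I>x)\,dx$, which is $o(|h|)$ by (8). The second has expectation $o(|h|)$ by dominated convergence. Lemma 1 with $G=1+h\cdot N$ proves statement 1 and the formula for the gradient. ∎

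### Theorem 2(c)

By BDG and dominated convergence, $\sum_id_i(h)=h\cdot N+o(|h|)$ in $L^q$, where $N=\sum_is_i\in L^q$. The variable $W=|\sum_id_i(h)|+V$ therefore satisfies

$$W/|h|\le|N|+B+\varepsilon_h,\qquad\|\varepsilon_h\|_q\to0.$$

It follows that $\Phi_1(W)=W\min\{1,W\}$ is $o(|h|)$ in $L^q$. The inequality $\mathbb E'c\ge\mathbb E[cZ]$, Lemma 2 and Hölder's inequality now give

$$\mathbb E'c\ge\mathbb Ec+h\cdot\mathbb E[cN]-o(|h|).$$

If the gradient exists, applying this to $h$ and $-h$ identifies it as $\mathbb E[cN]$. ∎

### Theorem 3

Put $u_i=\sqrt{\rho_i}-1$. Then

$$d_i=2u_i+u_i^2,\qquad\mathbb E[u_i^2\mid\mathcal F_{i-1}]=H_i,\qquad\mathbb E[u_i\mid\mathcal F_{i-1}]=-H_i/2.$$

By subadditivity of $x\mapsto\min\{\sqrt x,x\}$,

$$\Phi_1(V)\le\sum_i\min\{|d_i|,d_i^2\}\le6\sum_iu_i^2.$$

So $\mathbb EV<\infty$ whenever the right side of (3) is finite. In (4), we have $\mathbb EV\le\beta$. By Theorem 1, $L_1$ is well defined in both cases. By Lemma 1 and Fatou's lemma, it suffices to bound $\mathbb E(1+S_n-Z_n)_+$ for finite $n$.

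*The KL bound.* Since $Z_n\ge1+\log Z_n$,

$$1+S_n-Z_n\le\sum_{i\le n}(\rho_i-1-\log\rho_i).\tag{9}$$

The summands are nonnegative and have conditional means $\mathrm{KL}_i$.

*The Hellinger bound.* For $u>-1$,

$$(1+u)^2-1-2\log(1+u)=u^2\Big(1+2\int_0^1\frac{t\,dt}{1+tu}\Big).$$

The factor in parentheses decreases in $u$, and is less than $4$ at $u=-6/7$.

Call an index *bad* if $u_i<-6/7$. Let $U_1$ and $U_0$ be the sums of $u_i^2$ over the bad indices and the others. Let $A$ be the event that some index is bad. Write

$$D=\mathbb E(U_0+U_1)=\mathbb E\sum_{i\le n}H_i,\qquad\mathbb EU_1=xD,\quad x\in[0,1].$$

Then $\mathbb P(A)\le\frac{49}{36}xD$. The martingale sum $N=\sum_{i\le n}(u_i+H_i/2)$ satisfies $\mathbb EN^2\le D$.

Off $A$, the right side of (9) is at most $4U_0$. On $A$, we use $Z_n\ge0$ and $S_n\le2N+U_0+U_1$. In both cases,

$$(1+S_n-Z_n)_+\le4U_0+U_1+\mathbf 1_A(1+2|N|).$$

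By Cauchy–Schwarz, the expectation is at most

$$\Big(4(1-x)+x+\tfrac{49}{36}x+\tfrac73\sqrt x\Big)D\le\Big(4+\tfrac{49}{59}\Big)D\le5D.$$

*The bound (4).* Let $m_j=\max_{i\le j}|Z_i-1|$, with $m_0=0$, and let $\|X\|=(\sum_{i\le n}X_i^2)^{1/2}$. Since $|X_i|\le\sum_{j<i}(m_j-m_{j-1})|d_i|$, Minkowski's inequality gives

$$\|X\|\le\sum_{j<n}(m_j-m_{j-1})\Big(\sum_{i>j}d_i^2\Big)^{1/2}.$$

Conditioning each term on $\mathcal F_j$ yields $\mathbb E\|X\|\le\beta\,\mathbb Em_n$.

Let $C_0$ be the BDG constant for $\Psi(x)=x$. By (6),

$$\mathbb Em_n\le C_0(\mathbb EV+\beta\,\mathbb Em_n),$$

and $\mathbb Em_n\le2n$ is finite. If $C_0\beta\le1/2$, then $\mathbb Em_n\le2C_0\mathbb EV$, so

$$\mathbb E|Z_n-1-S_n|\le C_0\,\mathbb E\|X\|\le2C_0^2\beta\,\mathbb EV.$$

If $C_0\beta>1/2$, Theorem 1 bounds the error by $C_1R\,\mathbb EV\le2C_0C_1R\beta\,\mathbb EV$. ∎

### Theorem 5

Here $Z_n$ and $S_n$ involve all $n$ nodes. If $w\not\prec c$, then $\mathbb E[c\,d_w]=0$, since the nodes can be ordered so that all ancestors of $c$ precede $w$. Hence $\mathbb EL_1=\mathbb E[U(1+S_n)]$. By (6),

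$$J(\theta')-\mathbb EL_1=\sum_i\mathbb E[UX_i]=\sum_i\mathbb E[A_iX_i].$$

Put $D=\mathbb E\sum_iH_i+\mathbb E'\sum_iH_i$. We prove that

$$\mathbb E\sum_i|A_iX_i|\le12\sigma D\tag{10}$$

for any adapted sequence $(A_i)$ that satisfies the hypothesis on $\sigma$.

*Fefferman's inequality.* Let $G_i=(\sum_{j\le i}X_j^2)^{1/2}$, with $G_0=0$ and $0/0=0$. Then $\sum_iX_i^2/G_i\le2G_n$, and

$$\mathbb E\sum_iG_iA_i^2=\mathbb E\sum_j(G_j-G_{j-1})\,\mathbb E\Big[\sum_{i\ge j}A_i^2\,\Big|\,\mathcal F_j\Big]\le\sigma^2\,\mathbb EG_n.$$

Cauchy–Schwarz gives $\mathbb E\sum_i|A_iX_i|\le\sqrt2\,\sigma\,\mathbb EG_n$.

*A maximal bound.* Let $Y_i=\sqrt{Z_i}$ and $Y^*=\max_i|Y_i-1|$. We have

$$Y_j-1=\sum_{i\le j}Y_{i-1}(u_i+H_i/2)-\tfrac12\sum_{i\le j}Y_{i-1}H_i.$$

The first sum is a martingale with second moment at most $\sum_i\mathbb E[Z_{i-1}H_i]\le D$, and the second sum is nonnegative. Doob's inequality gives $\mathbb E\max_j(Y_j-1)_+^2\le4D$.

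The process $(1-Y_j)_+$ is a submartingale. Also,

$$\mathbb E(1-Y_n)^2=2(1-\mathbb EY_n)=\sum_i\mathbb E[Y_{i-1}H_i]\le D/2,$$

because $Y_{i-1}\le(1+Z_{i-1})/2$. Doob's inequality gives $\mathbb E\max_j(1-Y_j)_+^2\le2D$. Altogether, $\mathbb E(Y^*)^2\le6D$.

*Conclusion.* The variable $\Gamma=\sum_i(1+Z_{i-1})u_i^2$ has mean $D$. From $d_i=2u_i+u_i^2$ and $(Z_{i-1}-1)^2\le2(Y^*)^2(1+Z_{i-1})$, we get

$$G_n\le\Gamma+2\sqrt2\,Y^*\sqrt\Gamma.$$

Thus $\mathbb EG_n\le(1+4\sqrt3)D$. Since $\sqrt2(1+4\sqrt3)<12$, this proves (10). ∎

## Appendix B: Lower Bounds

We prove Proposition 1. For $n$ coins, choose $t\in(0,\pi/2)$ with $\tan t=n^{-1/2}$, and put $\chi_n=\exp(\mathrm it\sum_wx_w)$. Then

$$\mathbb E'\chi_n=\lambda_n\prod_w\Big(1+\frac{\mathrm i\theta'_w}{\sqrt n}\Big),\qquad\lambda_n=(1+1/n)^{-n/2}\in[\tfrac12,1].$$

In (a) and (b), the cost is the real or imaginary part of $\chi_n$. One of the two retains at least half of each modulus computed below.

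**(a)** Divide the coins into $k+1$ groups of size $m$. Give each group a common mean, either $0$ or $\delta$, and take the alternating sum over these $2^{k+1}$ choices. A term involving at most $k$ coordinates misses some group, so the alternating sum of $F$ is zero.

The alternating sum of $\mathbb E'\chi_n$ is

$$\lambda_n\big((1+\mathrm iy)^m-1\big)^{k+1},\qquad y=\delta/\sqrt n.$$

Here $my=v/(k+1)\le1/2$, so

$$|(1+\mathrm iy)^m-1|\ge my-(\exp(my)-1-my)\ge my/2.$$

At least one of the choices therefore has error at least $2^{-k-3}\big(v/(2k+2)\big)^{k+1}$.

**(b)** For the cost $\chi_n$, the expected surrogate is $\lambda_n\sum_{j\le k}\binom nj(\mathrm iy)^j$, with $ny=v$. Its modulus is at least

$$\tfrac12\Big((v/k)^k-\sum_{j<k}v^j\Big).$$

Since $|\mathbb E'\chi_n|\le1$, the claim follows for large $v$.

**(c)** An inactive draw selects $j\ge1$ with probability proportional to $2^{-jk}$. The program then tosses $n=4^j$ coins of mean $\theta$ and pays $\operatorname{Re}[(-\mathrm i)^k\chi_n]$. Thus $\mathbb P(T>t)=O(t^{-k/2})$.

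The conditional objective $J_n$ satisfies

$$J_n^{(k)}(\theta)=\lambda_n\,\frac{n(n-1)\cdots(n-k+1)}{n^{k/2}}\ \operatorname{Re}\Big(1+\frac{\mathrm i\theta}{\sqrt n}\Big)^{n-k}.$$

For $n\ge2k$ and $0\le\theta\le n^{-1/2}$, the complex power has modulus at least $1$ and argument in $[0,1]$. Hence $J_n^{(k)}(\theta)\ge2^{-k-2}\,2^{jk}$.

Consider the $k$-th forward difference $\Delta_h^kJ(0)$ for small $h>0$. Each index with $4^j\ge2k$ and $2^j\le1/(kh)$ contributes at least a fixed positive multiple of $h^k$. The number of such indices tends to infinity as $h\to0$. The finitely many smaller indices contribute $O(h^k)$. The larger ones have total probability $O(h^k)$ and bounded cost, so they also contribute $O(h^k)$.

Therefore $\Delta_h^kJ(0)/h^k\to\infty$. A Taylor expansion of order $k$ would keep this ratio bounded. ∎

## Appendix C: Examples

### C.1 Policy Optimization

**Sequence models.** Let $\pi$ generate $n$ tokens, followed by a reward $r\in[0,1]$. For a policy $\pi'$ whose support is contained in that of $\pi$, Theorem 3 gives

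$$\Big|J(\pi')-J(\pi)-\mathbb E\Big[r\sum_t(\rho_t-1)\Big]\Big|\le\mathbb E\sum_t\mathrm{KL}_t=K.$$

Since $K\le n\kappa$ and $K\le\sqrt{n\kappa K}$, this is smaller by a factor of at least $\sqrt n$ than both expressions from [18] in the introduction. An unknown, partially observed environment adds only inactive nodes, so the same bound holds for POMDPs.

**Discounted MDPs.** Let rewards lie in $[0,1]$, and keep the same support assumption. Write $\mu_\pi$ for the normalized discounted state distribution and $A^\pi$ for the advantage function. The error of the usual surrogate is

$$\mathcal E=J(\pi')-J(\pi)-\frac1{1-\gamma}\,\mathbb E_{s\sim\mu_\pi,\,a\sim\pi'}A^\pi(s,a).$$

The discounted reward at time $t$ has range $\gamma^t$, and its active ancestors are the actions up to time $t$. Applying (3) to each reward and summing gives

$$|\mathcal E|\le\sum_{t\ge0}\gamma^t\sum_{i\le t}\mathbb E\,\mathrm{KL}_i=\frac{\mathbb E_{s\sim\mu_\pi}\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big)}{(1-\gamma)^2}.$$

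The numerator is the average divergence that TRPO constrains in practice. The guarantee in [21] is $4\epsilon\gamma(1-\gamma)^{-2}\kappa$, where $\kappa$ is the maximum divergence and $\epsilon=\max|A^\pi|$ can be of order $1/(1-\gamma)$.

For a bound in terms of $\epsilon$, represent discounting by termination with probability $1-\gamma$ after each step. Let $A_t=A^\pi(s_t,a_t)$ before termination, and $A_t=0$ afterwards. The performance difference identity $J(\pi')-J(\pi)=\sum_t\mathbb E'A_t$ of [15] gives $\mathcal E=\sum_t\mathbb E[A_tX_t]$. We may take $\sigma^2=\epsilon^2/(1-\gamma)$. Applying (10) to the partial sums yields

$$|\mathcal E|\le\frac{12\,\epsilon}{(1-\gamma)^{3/2}}\big(\mathbb E_{\mu_\pi}H+\mathbb E_{\mu_{\pi'}}H\big)\le\frac{24\,\epsilon\,\kappa}{(1-\gamma)^{3/2}},$$

where $H(s)$ is the squared Hellinger distance between the two policies at $s$.

### C.2 Programs with Unbounded Loops

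**Infinite expected running time.** Draw $x_1\sim\mathcal N(\theta,1)$, and keep drawing from the same law until a sample exceeds $x_1$. Then $\mathbb P(T>t)=1/t$ for integers $t\ge1$. The expected running time is infinite, but $\mathbb E\sqrt T<\infty$. By Theorem 2, formula (2) holds for every bounded function of the run.

**Almost sure termination at only one parameter.** Toss coins for as long as their sum satisfies $|X_n|\ge n^{3/4}$. For every $\theta\ne0$, this program runs forever with positive probability. At $\theta=0$, Hoeffding's inequality gives $\mathbb P(T>n)\le2\exp(-\sqrt n/2)$, so $T$ has all moments. By Theorem 4, the expectation of every bounded function of the run has Taylor expansions of all orders at $0$, and Algorithm 1 estimates their coefficients without bias.
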